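# Half the Items Suffice: How Many Observed Variables Does a Latent Class Model Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

How many $q$-valued items must be observed to learn a latent class model with $k$ classes? Counting parameters allows about $\log_q k$, while the known polynomial-time methods need twice as many. We close this gap for typical models. Suppose the response probabilities are drawn independently from unknown laws of bounded density. For every fixed $\epsilon>0$, we recover all parameters from $(1+\epsilon)\log_q k$ items with polynomial time and sample size. If only the sample size must be polynomial, the number of items needed is $\log_q k+\Theta(\log\log k)$. The main step is a polynomial-time algorithm that decomposes a random $q\times\dots\times q$ tensor with $D$ entries up to rank $D^{1-\epsilon}$, where flattening methods stop near $\sqrt D$.

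## 1 Introduction

A latent class model, or mixture of product distributions, explains $n$ categorical items by a hidden class, given which the items are independent (Lazarsfeld, 1950; Goodman, 1974). In the worst case its parameters are expensive to learn. Even when every binary item separates all $k$ classes by $\zeta$, one needs $2k-1$ items and exponentially many samples, and $(1/\zeta)^{O(k)}$ samples suffice (Rabani et al., 2014; Tahmasebi et al., 2018; Gordon et al., 2024). Gordon et al. leave open whether models outside a small adversarial set can be identified at much lower cost.

For typical models, two answers about the number of items have coexisted. Merging the items into three groups identifies a generic model from $2\lceil\log_q k\rceil+1$ items (Allman et al., 2009), and a matrix pencil computes the parameters from the exact distribution. Algebraic geometry shows that about half as many items already give uniqueness (Bocci et al., 2014, for $q=2,3$). That argument supplies neither an efficient algorithm nor a sample size.

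**This paper.** We show that the smaller number is also enough for efficient learning. Take $n$ binary items and $k=2^{0.9n}$ classes. Every arrangement of the contingency table as a matrix has rank at most $2^{n/2}$, so no such matrix isolates the classes. However, one class has only $n=O(\log k)$ parameters, so a grid of constant mesh over the possible classes has polynomial size. This grid is too coarse to use directly, because a class and its nearest grid point have exponentially small correlation. We attach a subspace to each grid point and fit all the subspaces in one convex program.

**Contributions.**

1. **The item threshold (Section 3).** Polynomially many samples require $\log_q k+\log_q\log k-O(1)$ items (Theorem 1), and $\log_q k+O(\log\log k)$ items suffice. With $(1+\epsilon)\log_q k$ items the running time is polynomial too (Theorem 2, Corollary 1).
2. **Beyond the square root (Section 4).** For fixed $q$, random tensors in $(\mathbb R^q)^{\otimes m}$ of rank up to $q^{(1-\epsilon)m}$ can be decomposed in polynomial time, under inverse-polynomial adversarial noise (Theorem 3).

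**Relation to prior work.** For tensors of fixed order, polynomial-time guarantees reach about the square root of the number of entries (Bhaskara et al., 2014; Ma et al., 2016; Kothari et al., 2024). Wein (2023) gives low-degree evidence that this limit is inherent. Recent work makes Kruskal's condition algorithmic (Sivan, 2026) and trades running time for larger rank (arXiv:2612.07768). To our knowledge, no polynomial-time guarantee was known for $(2-\epsilon)\log_q k$ items.

Several of our tools are established:

- Dual certificates come from super-resolution (Candès and Fernandez-Granda, 2014) and were applied to tensors by Tang and Shah (2015).
- Adding low-order Taylor terms to a grid is continuous basis pursuit (Ekanadham et al., 2011; Poon and Peyré, 2023). Our penalty is that of Jacob et al. (2009).
- A grid of probes in logarithmic dimension, followed by clustering, is used for source separation by Bi et al. (2026).
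- The reduction from fixed to random signs follows Candès et al. (2011), and the rescaling of items is radial isotropy (Tyler, 1987; Forster, 2002).

The new step is to let the Taylor order grow linearly with the dimension and to prove that an exact certificate still exists.

**Why this model.** Worst-case models cannot be learned from so few items, so some typicality is needed. Ours includes Lebesgue measure on the response probabilities. It also lets each item have its own unknown law.

*Table 1. Items, samples and time, for fixed $q$ and $\epsilon$ and inverse-polynomial weights and accuracy.*

| | Models | Items | Samples | Time |
|---|---|---|---|---|
| Gordon et al. (2024), $q=2$ | $\zeta$-separated | $2k-1$ | $\zeta^{-O(k)}$ | $\zeta^{-O(k)}$ |
| Allman et al. (2009), with a pencil | generic | $2\lceil\log_q k\rceil+1$ | exact law | $k^{O(1)}$ |
| Bocci et al. (2014), $q=2,3$ | generic | $\log_q(k\log k)+O(1)$ | exact law | uniqueness only |
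| Corollary 1(a) | random | $(1+\epsilon)\log_q k$ | $k^{O(1)}$ | $k^{O(1)}$ |
| Corollary 1(b) | random | $\log_q k+O(\log\log k)$ | $k^{O(1)}$ | $k^{O(\log k)}$ |

## 2 Setting and product geometry

**Model.** Fix $q\ge2$ and $\kappa\ge1$. To generate $X\in[q]^n$, choose a class $j\in[k]$ with probability $w_j\ge w_0$, then draw the items $X_\ell\sim p_{j\ell}$ independently. The weights are arbitrary and fixed. The *profiles* $p_{j\ell}$ are independent random points of the simplex, with $p_{j\ell}\sim\nu_\ell$. Each $\nu_\ell$ has density at most $\kappa$ with respect to the uniform law. We observe $N$ independent copies of $X$.

**Scope.** The algorithm receives $q,\kappa,k,w_0$ and an accuracy $\delta\in(0,1]$. It does not know the $\nu_\ell$. Time counts real arithmetic operations, and probabilities are over both the profiles and the sample. Constants $C$ depend only on $(q,\kappa)$, or on $(q,K)$ in Theorem 3, and may change between occurrences.

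**Loss.** An estimate is *$\delta$-accurate* if, after relabelling the classes, every $w_j$ and every entry $p_{j\ell}(a)$ is estimated to within $\delta$.

**Product vectors.** We work in $(\mathbb R^q)^{\otimes m}$, of dimension $D=q^m$. A *product vector* is $z=z_1\otimes\dots\otimes z_m$ with unit factors, which are real unless we call $z$ complex. For two product vectors put
$$\theta_\ell=1-|\langle z_\ell,g_\ell\rangle|^2,\qquad d(z,g)^2=\sum_\ell\theta_\ell .$$
Since $\theta_\ell=\frac12\|z_\ell z_\ell^*-g_\ell g_\ell^*\|_F^2$, the function $d$ satisfies the triangle inequality.

**Local subspaces.** Let $W_g^t$ be the span of the product vectors that agree with $g$ outside at most $t$ positions. Its orthogonal projector is
$$\Pi_g^t=\sum_{|S|\le t}\ \bigotimes_{\ell\notin S}g_\ell g_\ell^\top\ \otimes\ \bigotimes_{\ell\in S}(I-g_\ell g_\ell^\top).\tag{1}$$
Completing each $g_\ell$ to an orthonormal basis gives an orthonormal basis of $W_g^t$ made of $D_t=\sum_{i\le t}\binom mi(q-1)^i$ such product vectors. For any complex product vector $z$, (1) gives
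$$\|\Pi_g^tz\|^2=\mathbb P(R\le t),\tag{2}$$
where $R$ is a sum of independent Bernoulli variables with means $\theta_\ell$.

## 3 The item threshold

### 3.1 A lower bound for every sample size

**Theorem 1 (Necessary number of items).** *Any estimator, even one that knows the weights and the $\nu_\ell$, is $\delta$-accurate with probability at most*
$$(N+1)^{q^n}\,k!\,(2q\kappa\delta)^{kn}.$$
*In particular, for fixed $a$ and large $k$, accuracy $k^{-2}$ with probability $1/2$ from $N\le k^a$ samples requires $n\ge\log_qk+\log_q\log k-O_a(1)$.*

This is the classical parameter count in finite-sample form (Appendix A).

### 3.2 Attainment by a convex program

One integer $s$ trades items against time.

**Theorem 2 (Attainment).** *There is $C$ such that the following holds for every integer $1\le s\le(\log k)/C$. If*
$$n\ \ge\ \log_qk+Cs\log\frac{\log k}{s},$$
*then Algorithm 2 (Appendix E) is $\delta$-accurate with probability at least $1-(s/\log k)^s$. It uses at most*
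$$(k/w_0)^C\,\delta^{-2}\log n\ \text{ samples}\qquad\text{and}\qquad\big(k/(w_0\delta)\big)^{C(\log k)/s}\,n\log n\ \text{ operations.}$$

The algorithm decomposes the contingency table of the first $m\approx\log_qk$ items by Theorem 3. That theorem needs each item to be rescaled, and the right rescaling depends on $\nu_\ell$. We try a net of rescalings and use a few further items to reject wrong answers. Linear regression then gives the remaining parameters.

**Corollary 1 (Threshold).** *Let $k$ be sufficiently large.*

*(a) For fixed $\epsilon>0$ and $n\ge(1+\epsilon)\log_qk$, a $\delta$-accurate estimate can be computed with time and sample size polynomial in $(n,k,1/w_0,1/\delta)$. The failure probability is $k^{-\Omega_\epsilon(1)}$.*

*(b) With equal weights, the least number of items that permits accuracy $k^{-2}$ from polynomially many samples is $\log_qk+\Theta(\log\log k)$.*

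For (a), take $s=\lfloor\gamma\log k\rfloor$ with $\gamma\le 1/C$ and $C\gamma\log(1/\gamma)\le\epsilon/\log q$. For (b), take $s=1$ and use Theorem 1.

## 4 Beyond the square root

Let $u_j=u_{j1}\otimes\dots\otimes u_{jm}$, $j\le k$, have independent unit factors whose law depends only on the position $\ell$. Fix an integer $s\ge1$. Assume that, for all $\ell$, all unit vectors $y$ and all $t>0$,
$$\Big\|\mathbb E\,u_{j\ell}u_{j\ell}^\top-\frac Iq\Big\|\le\frac{s}{qm},\qquad\mathbb P\big(1-\langle u_{j\ell},y\rangle^2\le t^2\big)\le Kt.\tag{3}$$
Uniform factors on the sphere are an example.

> **Algorithm 1 (Local subspace pursuit).** Input: a tensor $\hat T$, the rank $k$, the order $s$ and a noise level $\xi$.
>
> 1. Take an $h$-net of the unit sphere of $\mathbb R^q$, with $h^2=\xi^{2/s}s/(em)$. The *probes* $g\in\mathcal G$ are the product vectors with factors in this net.
> 2. Over $v_g\in W_g^s$, minimise to additive accuracy $\xi$ the function
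> $$\Phi(v)=\sum_g\|v_g\|+2\sqrt D\,\Big\|\sum_gv_g-\hat T\Big\|.$$
> 3. Give each probe with $v_g\neq0$ the *mass* $\|v_g\|$ and the *direction* $\bar v_g=v_g/\|v_g\|$. Discard the others.
> 4. Repeat $k$ times. Among balls of radius $1/4$ centred at remaining directions, choose one of largest remaining mass. Output the sum of the $v_g$ in it and delete those probes.

**Theorem 3 (Decomposition at nearly full rank).** *There is $C_0=C_0(q,K)$ with the following property. Assume (3) and $m\ge C_0s$, put $B=(m/s)^s$, and let $k\le D/B^{30}$. With probability at least $1-B^{-9}$, the following holds simultaneously for all $a_j>0$ with $\sum_ja_j\le1$, all $0<\xi\le\min_ja_j/(2D)$, and all $\hat T$ with $\|\hat T-\sum_ja_ju_j\|\le\xi$. Algorithm 1 takes $(D/\xi)^{Cm/s}$ operations, and its outputs can be ordered so that*
$$\|V_j-a_ju_j\|\le D\xi\qquad(j\le k).$$

With $s$ a small multiple of $m$, this gives rank $D^{1-\epsilon}$ in polynomial time.

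The proof builds a vector $f$ whose projection on the larger subspace $W_{u_j}^{4s+1}$ is $u_j$, for every $j$. Near $u_j$, the difference $f-u_j$ is controlled by an energy, the sum of the squared overlaps with all other components (Appendix C).

A small difference is not yet enough. Many probes $g$ have a subspace that almost contains $u_j$, and for these the dual constraint $\|\Pi_g^sf\|\le1$ is almost tight. Lemma 1 shows that the effect of $f-u_j$ on $W_g^s$ vanishes at least as fast as the slack in this constraint. One certificate therefore works for every mesh and all positive amplitudes.

## 5 Discussion

**Order versus dimension.** Theorem 3 does not conflict with the evidence for hardness at fixed order. There, one component has polynomially many parameters. Here it has logarithmically many, and the exponent of the running time grows with $q$.

**Limitations.** The exponents are large and have not been optimised, so the algorithm settles a complexity question and is not proposed for practical use. The profiles of one item share a law. Small perturbations of arbitrary class-specific profiles are not covered. We also leave open whether polynomial time is possible with only $\log_qk+O(\log\log k)$ items.

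## A Proof of Theorem 1

Given the table of counts, the order of the sample is uniform and independent of the parameters. So any estimator can be written as a function of the counts and an independent seed. Fix the seed. There are then at most $(N+1)^{q^n}$ possible outputs.

The $kn$ numbers $p_{j\ell}(1)$ are independent, each with density at most $q\kappa$. A fixed output is therefore $\delta$-accurate with probability at most $k!\,(2q\kappa\delta)^{kn}$. A union bound gives the first claim.

For $\delta=k^{-2}$ and large $k$, we have $k!\,(2q\kappa\delta)^{kn}\le k^{-kn/2}$. Success with probability $1/2$ then forces $q^n\ge kn/(4a+4)$. This gives $n\ge\log_qk-O_a(1)$, and substituting that bound back gives the second claim. $\square$

## B Local subspaces

From now on $r=4s+1$, and $C_0$ is large enough for all numerical inequalities below. Using $D_t\le(eqm/t)^t$ and $m/s\ge C_0$, we have
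$$m\le B,\qquad4^{s+1}\le B,\qquad D_s\le B^2,\qquad D_r\le B^6.\tag{4}$$
For $R$ as in (2) and $d=d(z,g)$,
$$\mathbb P(R\le r)\le e^r\,\mathbb Ee^{-R}\le e^{r-d^2/2},\qquad\mathbb P(R>s)\le\frac{d^{2(s+1)}}{(s+1)!}\le\Big(\frac{ed^2}{s+1}\Big)^{s+1}.\tag{5}$$

**Lemma 1 (The slack controls the error).** *Let $u,g$ be product vectors and $\pi=\|(I-\Pi_g^s)u\|^2$. Let $y\in\mathbb R^D$ be orthogonal to $W_u^r$. Suppose $|y^\top z|\le\eta$ for every complex product vector $z$ with $d(z,u)^2\le r$ or $d(z,g)^2\le r$. Then*
$$\|\Pi_g^sy\|\le\eta B^2\pi .$$
*In particular, $\|(I-\Pi_u^r)\Pi_g^s\|\le B^2\pi$.*

*Proof.* Order the positions so that $\theta_\ell=1-\langle u_\ell,g_\ell\rangle^2$ is non-increasing, and put $\rho^2=\frac1{s+1}\sum_{\ell>s}\theta_\ell$.

*A lower bound on $\pi$.* Split the positions by their residue modulo $s+1$. The multiples of $s+1$ have the smallest sum of the $\theta_\ell$, and by monotonicity this sum is at least $\rho^2$. So each residue class contains a success with probability at least $1-e^{-\rho^2}\ge\frac12\min(1,\rho^2)$. By (2),
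$$\pi=\mathbb P(R>s)\ge\big(\tfrac12\min(1,\rho^2)\big)^{s+1}.\tag{6}$$

*An upper bound on each coordinate.* Let $z$ belong to the product basis of $W_g^s$, so that $d(z,g)^2\le s$. We claim that $|y^\top z|\le\eta\,4^{s+1}\pi$. For $\rho\ge1$ this follows from the hypothesis and (6).

For $\rho<1$, let $F$ consist of the first $s$ positions and those where $z$ differs from $g$. Then $|F|\le2s$. If $\rho=0$, then $z\in W_u^{2s}$ and $y^\top z=0$. Otherwise write $g_\ell=\alpha_\ell u_\ell+x_\ell$ with $x_\ell\perp u_\ell$ and $\|x_\ell\|^2=\theta_\ell$. For $\omega\in\mathbb C$ define
$$z(\omega)=\bigotimes_{\ell\in F}z_\ell\ \otimes\ \bigotimes_{\ell\notin F}(\alpha_\ell u_\ell+\omega x_\ell),\qquad\psi(\omega)=y^\top z(\omega).$$
Then $z(1)=z$. The coefficient of $\omega^i$ in $z(\omega)$ lies in $W_u^{2s+i}$, so the polynomial $\psi$ is divisible by $\omega^{2s+2}$.

On the circle $|\omega|=1/\rho$, a factor outside $F$ has squared norm $1-\theta_\ell+\theta_\ell/\rho^2\in[1,e^{\theta_\ell/\rho^2}]$. Hence $\|z(\omega)\|^2\le e^{s+1}$. After normalisation, the squared distance from $z(\omega)$ to $u$ is at most
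$$2s+\sum_{\ell\notin F}\theta_\ell/\rho^2\le3s+1\le r.$$
So $|\psi|\le\eta e^{(s+1)/2}$ on the circle. The maximum principle for $\psi(\omega)/\omega^{2s+2}$ and (6) give
$$|y^\top z|\le\eta\,e^{(s+1)/2}\rho^{2s+2}\le\eta\,4^{s+1}\pi .$$

Summing squares over the basis gives $\|\Pi_g^sy\|\le\eta\sqrt{D_s}\,4^{s+1}\pi\le\eta B^2\pi$. For the last assertion, apply this with $\eta=1$ to every unit vector $y\perp W_u^r$. $\square$

## C The certificate

For product vectors $u_1,\dots,u_{2k}$, write $\Pi_j=\Pi_{u_j}^r$. Let $A:\bigoplus_jW_{u_j}^r\to\mathbb R^D$ be the sum map, so that $A^\top y=(\Pi_jy)_j$.

**Proposition 1.** *Under the assumptions of Theorem 3, there is $\Delta\ge4\sqrt r$ such that the following holds with probability at least $1-B^{-9}$. There exist product vectors $u_{k+1},\dots,u_{2k}$, signs $\varepsilon_j$ with $\varepsilon_1=\dots=\varepsilon_k=1$, and $f\in\mathbb R^D$ such that:*

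*(a) $d(u_i,u_j)\ge\Delta$ for $i\ne j$;*

*(b) $\|A^\top A-I\|\le1/2$;*

*(c) $\Pi_jf=\varepsilon_ju_j$ for all $j$, and $\|f\|\le\sqrt D$;*

*(d) if a complex product vector $z$ has $d(z,u_i)\ge\Delta/4$ for all $i\neq j$, then*
$$\|A^\top(I-\Pi_j)z\|\le2B^{-6},\qquad|(f-\varepsilon_ju_j)^\top z|\le B^{-3}.$$

*Proof.* Draw $2k$ independent vectors from the law of $u_1$, and $2k$ independent uniform signs. We prove (a)–(d) for these and return to positive signs in Step 5.

**Step 1: separation.** By (3), for every unit vector $y$ and all $t,\lambda>0$,
$$\mathbb E\,e^{-\lambda(1-\langle u_{j\ell},y\rangle^2)}\le Kt+e^{-\lambda t^2}.$$
Choose $t$ and then $\lambda$, depending only on $(q,K)$, so that the right side is at most $e^{-1}q^{-3}$. Put $\Delta^2=m/\lambda$. Markov's inequality gives $\mathbb P(d(u_i,u_j)<\Delta)\le D^{-3}$, so (a) fails with probability at most $1/D$. For large $C_0$ we have $\Delta\ge4\sqrt r$ and
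$$e^{r-\Delta^2/32}\le\beta:=B^{-22}.\tag{7}$$

**Step 2: the energy.** By (1), (3) and independence across positions,
$$\mathbb E\,\Pi_j\preceq(1+s/m)^m\,\frac{D_r}D\,I\preceq\frac{B^7}D\,I,\qquad\text{so}\qquad\sum_j\mathbb E\,\Pi_j\preceq\beta I.\tag{8}$$
For a complex product vector $z$ define
$$\mathcal E(z)=\sum_j\min\big(\|\Pi_jz\|^2,\beta\big).$$
Then $\mathcal E(z)/\beta$ is a sum of independent $[0,1]$-valued variables with total mean at most one. Hence $\mathbb P(\mathcal E(z)>m^3\beta)\le e^{2-m^3}$.

Nets of mesh $1/(mD^3)$ in each factor give a set $\mathcal N$ of at most $e^{Cm^2}$ complex product vectors that approximates every complex product vector to Euclidean distance $D^{-3}$. The function $\mathcal E$ is $2D$-Lipschitz. So, with probability at least $1-1/D$,
$$\mathcal E(z)\le m^3\beta+2D^{-2}\le B^{-18}\quad\text{for all }z.$$
By (5) and (7), the minimum in $\mathcal E(z)$ equals $\|\Pi_iz\|^2$ whenever $d(z,u_i)\ge\Delta/4$. Thus every $z$ as in (d) satisfies
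$$\sum_{i\ne j}\|\Pi_iz\|^2\le B^{-18}.\tag{9}$$
Under (a), this applies to each of the $D_r$ product basis vectors of $W_{u_j}^r$. Summing over them gives
$$\sum_{i\ne j}\|\Pi_i\Pi_j\|_F^2\le L:=B^{-12}.\tag{10}$$
The $j$-th block of $A^\top(I-\Pi_j)z$ is zero, so (9) and (10) give the first bound of (d).

**Step 3: conditioning.** We use decoupling, as in Vershynin (2012, Section 5.5), and the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1). The latter says that independent positive semidefinite $p\times p$ matrices $X_j$ of norm at most $L$ satisfy
$$\mathbb E\Big\|\sum_jX_j\Big\|\le(e-1)\Big\|\sum_j\mathbb EX_j\Big\|+L\log p.$$

For $S\subseteq[2k]$, let $A_S$ be the restriction of $A$ to the blocks in $S$, and put $H_S=A_S^\top A_S-I$. Let $\Omega_S$ be the event that (10) holds with both indices restricted to $S$. Put $x=\max_S\mathbb E[\|H_S\|^2\mathbf 1_{\Omega_S}]$, which is finite.

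The diagonal blocks of $H_S$ vanish, and a uniformly random subset $J\subseteq S$ splits each pair of indices with probability $1/2$. Hence
$$\|H_S\|^2\le4\,\mathbb E_J\|A_J^\top A_{S\setminus J}\|^2=4\,\mathbb E_J\Big\|\sum_{j\in S\setminus J}A_J^\top\Pi_jA_J\Big\|.$$
Condition on $J$ and $(u_i)_{i\in J}$, and replace each summand by zero when its norm exceeds $L$. Nothing is changed on $\Omega_S$. The truncated summands are independent and have dimension at most $D$. By (8), the sum of their means has norm at most $\beta(1+\|H_J\|)$. Since $\Omega_S\subseteq\Omega_J$, we obtain
$$x\le8\beta(1+\sqrt x)+4L\log D.$$
This gives $x\le B^{-10}$. So the probability that (10) holds and (b) fails is at most $4B^{-10}$.

**Step 4: interpolation.** Condition on vectors for which Steps 1–3 succeed, and put
$$f=A(A^\top A)^{-1}(\varepsilon_ju_j)_j .$$
Then $\Pi_jf=\varepsilon_ju_j$ and $\|f\|^2\le4k\le D$, which is (c).

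For fixed $y\in\mathbb C^D$, the number $f^\top y$ is a Rademacher sum whose coefficient vector has norm at most $2\|A^\top y\|$. Hoeffding's inequality for its real and imaginary parts gives
$$\mathbb P\big(|f^\top y|>m^2\|A^\top y\|\big)\le4e^{-m^4/16}.$$
Take a union bound over $y=(I-\Pi_j)z$ with $z\in\mathcal N$ and $j\le2k$. With probability at least $1-1/D$, every complex product vector $z$ and every $j$ then satisfy
$$|f^\top(I-\Pi_j)z|\le m^2\|A^\top(I-\Pi_j)z\|+(2m^2+\sqrt D)D^{-3}.$$
We have $(I-\Pi_j)f=f-\varepsilon_ju_j$. For $z$ as in (d), the right side is at most $2B^{-4}+D^{-2}\le B^{-3}$.

**Step 5: positive signs.** Condition on the event that at least $k$ signs are $+1$, which has probability at least $1/2$. Relabel, using only the signs, so that the first $k$ signs are positive. The signs are independent of the vectors, so $u_1,\dots,u_k$ have the law required in Theorem 3. The failure probability is at most $2(3/D+4B^{-10})\le B^{-9}$. $\square$

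## D Proof of Theorem 3

Work on the event of Proposition 1. Put $T=\sum_{j\le k}a_ju_j$ and $\tilde u_j=\varepsilon_ju_j$, and set $a_j=0$ for $j>k$. For a probe $g$, let $j(g)\le2k$ minimise $d(g,u_j)$.

**Step 1: two inequalities for each probe.** Let $j=j(g)$ and let $v\in W_g^s$ be a unit vector. By (a), every $z$ within distance $\sqrt r$ of $g$ or of $u_j$ is at distance at least $\Delta/4$ from each $u_i$ with $i\neq j$. By (c) and (d), Lemma 1 applies to $y=f-\tilde u_j$ with $\eta=B^{-3}$. Moreover $\pi\le\|v-\tilde u_j\|^2$. Therefore
$$1-\langle f,v\rangle=\tfrac12\|v-\tilde u_j\|^2-\langle y,v\rangle\ge\tfrac14\|v-\tilde u_j\|^2.\tag{11}$$
The last assertion of Lemma 1 gives
$$\|(I-\Pi_j)v\|\le B^2\|v-\tilde u_j\|^2.\tag{12}$$

**Step 2: the value of the program.** Each $u_j$, $j\le k$, has a probe $g$ with $d(g,u_j)^2\le mh^2$. By (5) and the choice of $h$, we have $\|(I-\Pi_g^s)u_j\|\le\xi$. Placing $a_j\Pi_g^su_j$ on these probes shows that $\min\Phi\le\sum_ja_j+4\sqrt D\xi$.

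Let $(v_g)$ be the computed solution and put $E=\sum_gv_g-T$. Then
$$\sum_g\|v_g\|+2\sqrt D\|E\|\le\sum_ja_j+7\sqrt D\xi.$$
By (c), $\sum_g\langle f,v_g\rangle\ge\sum_ja_j-\sqrt D\|E\|$. Subtracting and using (11), we get
$$\|E\|\le7\xi,\qquad Q:=\sum_g\|v_g\|\,\|\bar v_g-\tilde u_{j(g)}\|^2\le28\sqrt D\xi.$$

**Step 3: the cluster sums.** Put $U_j=\sum_{g:\,j(g)=j}v_g$. By (12), $\sum_j\|(I-\Pi_j)U_j\|\le B^2Q$. Also
$$A\,(\Pi_jU_j-a_ju_j)_j=E-\sum_j(I-\Pi_j)U_j.$$
By (b), for every $j\le2k$,
$$\|U_j-a_ju_j\|\le\sqrt2\,(7\xi+B^2Q)+B^2Q\le\zeta:=100B^2\sqrt D\xi.$$
Since $D\ge B^{30}$, we have $4\zeta\le D\xi$. Hence $a_j>7\zeta$ for $j\le k$.

**Step 4: rounding.** Call $g$ *good for* $j(g)$ if $\|\bar v_g-\tilde u_{j(g)}\|\le1/8$, and *bad* otherwise. The total bad mass is at most $64Q\le\zeta$. Let $b_j$ be the mass that is good for $j$. From $\frac12b_j-\zeta\le\|U_j\|\le b_j+\zeta$ we get $b_j>5\zeta$ for $j\le k$, and $b_j\le4\zeta$ for $j>k$. By (b), the $\tilde u_j$ are at mutual distance at least one. So a ball of radius $1/4$ contains good probes of at most one index.

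We show by induction that each round *serves* a new index $j\le k$, meaning that it removes all but at most $\zeta$ of the good mass of $j$. The good probes of an unserved $j\le k$ are all still present. A ball centred at one of them contains them all, so it has mass at least $b_j>5\zeta$. A ball with no good probe of an unserved index $j\le k$ has mass at most $4\zeta+\zeta$. The chosen ball therefore meets such an index $j$. Its mass is at least $b_j$, of which at most $\zeta$ is bad, so it serves $j$.

The output $V_j$ of this round satisfies $\|V_j-U_j\|\le3\zeta$. Hence $\|V_j-a_ju_j\|\le4\zeta\le D\xi$.

**Step 5: cost.** There are at most $(C/h)^{qm}\le(D/\xi)^{Cm/s}$ probes. The function $\Phi$ is convex and $3\sqrt{D|\mathcal G|}$-Lipschitz, and it has a minimiser of norm at most $2$. The subgradient method reaches accuracy $\xi$ in $O(D|\mathcal G|/\xi^2)$ steps. Each step, and the rounding, costs a polynomial in $D|\mathcal G|$. $\square$

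## E Unknown laws: proof of Theorem 2

### E.1 Two lemmas

**Lemma 2 (Rescaling an item).** *There are constants $K_0,K$ and a set $\mathcal M$ of at most $(K_0m/s)^{q^2}$ matrices, all with $\|M\|,\|M^{-1}\|\le K_0$, with the following property. For every law $\nu$ of density at most $\kappa$, there is $M\in\mathcal M$ such that $Mp/\|Mp\|$, $p\sim\nu$, satisfies (3).*

*Proof.* For every unit vector $y$,
$$\mathbb P(|\langle y,p\rangle|\le t)\le Ct.\tag{13}$$
Indeed, if the component of $y$ orthogonal to $\mathbf 1$ has norm at most $1/(4\sqrt q)$, then $|\langle y,p\rangle|\ge1/(2\sqrt q)$ on the whole simplex. Otherwise the event is a slab of width at most $8\sqrt q\,t$.

Applying (13) to a top right singular vector of $M$ gives $\mathbb E\log\|Mp\|\ge\log\|M\|-C$. Also $\mathbb E\log\|p\|\le0$. So $\mathbb E\log\|Mp\|$ has a minimiser on $\{\det M=1\}$, and this minimiser satisfies $\|M\|,\|M^{-1}\|\le K_1$ for a constant $K_1$. Differentiating along $e^{tX}M$ with $\operatorname{tr}X=0$ shows that $u=Mp/\|Mp\|$ has $\mathbb Euu^\top=I/q$.

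On $\{\|M\|,\|M^{-1}\|\le K_1\}$, the map $M\mapsto uu^\top$ is $4K_1$-Lipschitz. Let $\mathcal M$ be a net of this set with mesh $s/(4K_1qm)$. This gives the first part of (3).

For the second part, take a unit vector $y'\perp y$. If $1-\langle u,y\rangle^2\le t^2$, then $|\langle M^\top y',p\rangle|\le K_1t$, and (13) applies. Finally, choose $K_0\ge K_1$ large enough for the cardinality bound. $\square$

**Lemma 3 (No other product vectors in the span).** *On the event of Proposition 1, let a product vector $z$ be within distance $\tau\le1/50$ of $\operatorname{span}(u_1,\dots,u_k)$. Then $z$ is within $4\tau$ of a line $\mathbb Ru_j$ with $j\le k$.*

*Proof.* Write $z=\sum_ic_iu_i+\chi$, with $\|\chi\|\le\tau$ and $c_i=0$ for $i>k$. Let $j\le2k$ minimise $d(z,u_j)$, and put $y=(I-\Pi_j)z$. Define $x_i=c_iu_i$ for $i\ne j$, and $x_j=c_ju_j-\Pi_jz$. Then $Ax=y-\chi$. By (a), (b) and (d),
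$$\|x\|\le4B^{-6}+\sqrt2\tau,\qquad\|x\|\le\sqrt2(\|y\|+\tau),\qquad\|y\|\le2\|x\|+\tau.$$

Put $\sigma=\operatorname{dist}(z,\mathbb Ru_j)\le\|x\|+\|y\|$. The first and third bounds give $\sigma\le1/6$. By (2) and conditioning on the first success,
$$\|y\|^2\le\mathbb P(R\ge2)\le\mathbb P(R\ge1)^2=\sigma^4.$$
The second bound now gives $\sigma\le3\sigma^2+2\tau$, so $\sigma\le4\tau$. If $j>k$, then $\|x\|\ge\|\Pi_jz\|\ge\sqrt{1-\sigma^2}$, contradicting the first bound. $\square$

### E.2 The algorithm

Put
$$m=\Big\lceil\log_qk+30s\log_q\frac{2\log_qk}s\Big\rceil,\qquad b=1+\big\lceil q^2\log_q(K_0m/s)\big\rceil.$$
If the constant in Theorem 2 is large enough, then $C_0s\le m\le2\log_qk$, $k\le D/B^{30}$ and $m+b\le n$. Set
$$\Lambda=(K_0q)^m\le k^C,\qquad\Gamma=\Lambda/w_0,\qquad\xi=\delta\,\Gamma^{-23},\qquad N=\lceil8\xi^{-2}\log(qnD)\rceil.$$

Write $\mathbf p_j=p_{j1}\otimes\dots\otimes p_{jm}$. The law of the first $m$ items, and its restriction to the event $X_\ell=a$ for $\ell>m$, are
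$$P=\sum_jw_j\mathbf p_j,\qquad P^{\ell,a}=\sum_jw_j\,p_{j\ell}(a)\,\mathbf p_j .$$
Hats denote their empirical versions.

> **Algorithm 2.**
>
> 1. For every $\mathbf M=M_1\otimes\dots\otimes M_m$ with $M_\ell\in\mathcal M$, run Algorithm 1 on $\mathbf M\hat P/\Lambda$, within the time bound of Theorem 3. Map each output back by $\Lambda\mathbf M^{-1}$, divide it by the sum of its entries, and project its $m$ marginals onto the simplex. Let $Z$ be the $D\times k$ matrix of the resulting product distributions. Skip $\mathbf M$ if a step is undefined.
> 2. Accept $Z$ if $\sigma_{\min}(Z)\ge\Gamma^{-3}$ and $\operatorname{dist}(\hat P^{\ell,1},\operatorname{span}Z)\le\Gamma^6\xi$ for all $m<\ell\le m+b$.
> 3. Take any accepted $Z$. Read the first $m$ profiles from its columns. With $Z^+$ the pseudo-inverse, output $\hat w=Z^+\hat P$ and, for $\ell>m$, $\hat p_{j\ell}(a)=(Z^+\hat P^{\ell,a})_j/\hat w_j$.

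The sample and time bounds of Theorem 2 follow from these definitions and Theorem 3.

### E.3 Correctness

Each empirical table is a mean of $N$ independent vectors of norm at most one. By the bounded-differences inequality, all of them are within Euclidean distance $\xi$ of their means, with probability at least $1-1/D$.

Let $\mathbf M$ now be the product of the matrices that Lemma 2 provides for $\nu_1,\dots,\nu_m$. Then $\|\mathbf M\|,\|\mathbf M^{-1}\|\le\Lambda$, and every product distribution $\mathbf p$ satisfies $\Lambda^{-1}\le\|\mathbf M\mathbf p\|\le\Lambda$. The vectors $u_j=\mathbf M\mathbf p_j/\|\mathbf M\mathbf p_j\|$ satisfy (3). We work on the sampling event above and on the event of Proposition 1. By part (b) of that proposition,
$$\sigma_{\min}[\mathbf p_1,\dots,\mathbf p_k]\ge\Lambda^{-2}/\sqrt2\ge2\Gamma^{-3}.\tag{14}$$

**Step 1: some candidate is accepted.** For this $\mathbf M$, the amplitudes $a_j=w_j\|\mathbf M\mathbf p_j\|/\Lambda$ are at least $w_0/\Lambda^2$ and sum to at most one. The noise is at most $\xi$. By Theorem 3, the outputs, once mapped back, are within $\Lambda^3\xi$ of the $w_j\mathbf p_j$. Their normalised marginals are within $\Gamma^4\xi$ of the true profiles, so the columns of $Z$ are within $\Gamma^5\xi$ of the $\mathbf p_j$. Together with (14), this shows that $Z$ passes both tests.

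**Step 2: every accepted candidate has the right span.** Condition on the profiles and responses of the first $m$ items. This fixes all candidates and leaves the law of the other profiles unchanged. Suppose that a candidate has $\operatorname{dist}(\mathbf p_j,\operatorname{span}Z)>\Gamma^9\xi$ for some $j$.

On the sampling event, acceptance requires $\operatorname{dist}(P^{\ell,1},\operatorname{span}Z)\le2\Gamma^6\xi$ for all $b$ test items. Given the profiles of the other classes, this inequality confines $p_{j\ell}(1)$ to an interval of length at most $4/(w_0\Gamma^3)$, which has probability at most $1/D$. The test items have independent profiles, so all $b$ inequalities hold with probability at most $D^{-b}$.

There are at most $D^{b-1}$ candidates. So, outside an event of probability $1/D$, every accepted $Z$ satisfies $\operatorname{dist}(\mathbf p_j,\operatorname{span}Z)\le\Gamma^9\xi$ for all $j$.

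**Step 3: the span determines the columns.** By (14), every unit vector of $\operatorname{span}(\mathbf p_1,\dots,\mathbf p_k)$ is then within $\Gamma^{13}\xi$ of $\operatorname{span}Z$. Both spaces have dimension $k$, so the same holds with their roles exchanged.

Let $\hat{\mathbf p}$ be a column of $Z$. The product vector $\mathbf M\hat{\mathbf p}/\|\mathbf M\hat{\mathbf p}\|$ is within $\Gamma^{15}\xi$ of $\operatorname{span}(u_1,\dots,u_k)$. Lemma 3 gives $\|\hat{\mathbf p}-c\,\mathbf p_j\|\le4\Gamma^{17}\xi$ for some $j\le k$ and $c\in\mathbb R$. The entries of both $\hat{\mathbf p}$ and $\mathbf p_j$ sum to one, so
$$\|\hat{\mathbf p}-\mathbf p_j\|_1\le8\sqrt D\,\Gamma^{17}\xi\le\Gamma^{18}\xi.$$
Two columns cannot be matched to the same $j$, since $\sigma_{\min}(Z)\ge\Gamma^{-3}$. The matching is therefore a permutation, and the first $m$ profiles are estimated to within $\Gamma^{18}\xi\le\delta$.

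**Step 4: the remaining parameters.** After relabelling,
$$\|\hat w-w\|\le\Gamma^3(\xi+\Gamma^{18}\xi)\le\Gamma^{22}\xi\le w_0/2.$$
The same bound holds for $Z^+\hat P^{\ell,a}$ as an estimate of $(w_jp_{j\ell}(a))_j$. Taking ratios gives
$$|\hat p_{j\ell}(a)-p_{j\ell}(a)|\le4\Gamma^{22}\xi/w_0\le\delta.$$
The total failure probability is at most $B^{-9}+2/D\le(s/\log k)^s$. $\square$
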